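\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\erand}{\varepsilon^{\mathrm{rand}}}
\newcommand{\edet}{\varepsilon^{\mathrm{det}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Proper Learning from Poisoned Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

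\begin{document}
\maketitle

\begin{abstract}
In \emph{targeted poisoning}, an adversary who knows the test point replaces an $\eta$ fraction of the training examples. \citet{hanneke2022} showed that the optimal error for a class of VC dimension $d$ is $\Theta(d\eta)$, using a learner whose output lies outside the class. For \emph{proper} learning of halfspaces in $\mathbb{R}^d$ they obtained $O(d^3\eta)$ and asked for the right dependence on $d$. We show that it is linear, up to a logarithmic factor, for randomized learners whose coins are hidden from the adversary. This needs neither a margin nor any geometry. Every class of VC dimension $d$ has a proper learner with error $O(d\eta\log\frac{1}{d\eta})$, and this rate is optimal up to a constant for worst-case classes. For deterministic proper learners, we prove the same bound multiplied by the projection number $\kappa$ of the class, which gives $O(d^2\eta\log\frac{1}{d\eta})$ for halfspaces. We also construct classes on which every deterministic proper learner has error $\Omega(\kappa d\eta)$ for small $\eta$.
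\end{abstract}

\section{Introduction}

Training data often comes from sources that the learner does not control. An attacker who edits a small part of it may be able to change the prediction on one chosen input while leaving the overall accuracy intact \citep{barreno2006,shafahi2018}. \citet{gao2021} and \citet{hanneke2022} study this threat in the following model. A sample of $n$ examples and a test example are drawn from an unknown distribution. The adversary sees both and replaces up to $\eta n$ training examples. The learner then receives the modified sample and outputs a classifier, which is evaluated on the test example. When the labels come from a class $\Hcal$ of VC dimension $d$, \citet{hanneke2022} prove that the best achievable error is $\Theta(\min\{1,d\eta\})$.

Their optimal learner outputs a majority vote over about $\eta n$ hypotheses, and so it is \emph{improper}. In many applications one needs a single model from the class, such as one linear classifier. For halfspaces in $\mathbb{R}^d$, \citet{hanneke2022} give a proper learner with error $O(d^3\eta)$, and they leave the gap between $d$ and $d^3$ as an open problem. For a general class, training on a secret random subsample is proper, but its error bound is only $\widetilde O(\sqrt{d\eta})$.

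We determine the cost of properness for general classes, up to a constant for randomized learners and up to a logarithm for deterministic ones. Throughout, a randomized learner tosses its coins after the adversary has moved. This is the adversary against which the $\Omega(d\eta)$ lower bound of \citet{hanneke2022} is proved. Our results are as follows.

\begin{itemize}
\item[(1)] We give a proper learner for every VC class whose error is nearly linear in $d\eta$.

\begin{theorem*}[Informal]
Every class of VC dimension $d$ has a randomized proper learner with error $O(d\eta\log\frac{1}{d\eta})$ under targeted poisoning.
\end{theorem*}

For halfspaces, this answers the question of \citet{hanneke2022} for randomized learners, up to the logarithm. In particular, the largest poisoning rate at which a small constant error can be achieved properly is $\Theta(1/d)$. The same learner also handles distributions that are not realizable.

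\item[(2)] We show that the logarithm is necessary for general classes. Thus, in the worst case, properness costs a factor of $\Theta(\log\frac{1}{d\eta})$.

\begin{theorem*}[Informal]
For all $d$ and $\eta\le\frac{1}{2d}$, there is a class of VC dimension $d$ on which every randomized proper learner has error $\Omega(d\eta\log\frac{1}{d\eta})$.
\end{theorem*}

\item[(3)] We find the worst-case rate of deterministic proper learners in terms of the VC dimension and the projection number of \citet{bousquet2020}.

\begin{theorem*}[Informal]
Every class of VC dimension $d$ and projection number $\kappa$ has a deterministic proper learner with error $O(\kappa d\eta\log\frac{1}{d\eta})$. For some such classes, error $\Omega(\kappa d\eta)$ is unavoidable when $\eta$ is small and $n$ is large.
\end{theorem*}

For halfspaces the upper bound is $O(d^2\eta\log\frac{1}{d\eta})$, which improves on $O(d^3\eta)$ unless $\eta$ is exponentially small in $d$. We do not determine the optimal deterministic rate for halfspaces. Our lower bound shows that a further polynomial improvement must use more about them than $d$ and $\kappa$.
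\end{itemize}

The main difficulty is to control the effect of poisoning by a multiplicative factor. A differentially private learner would have this property, but even thresholds on the line have no private learner \citep{alon2019}. We therefore let the output distribution be unstable, and bound it from above by a set function that is stable. This function counts the labelings that a set of hypotheses induces on a random subsample, discounting each labeling by its training error. One new point can at most double a count of labelings, which gives stability. The sparsity of one-inclusion graphs then shows that the upper bound is not too loose.

\subsection{Related Work}

\noindent\textbf{Learning under Targeted Poisoning.}
\citet{mahloujifar2019} use concentration of measure to construct targeted attacks, and \citet{levine2021} defend against such attacks by voting over disjoint parts of the sample. \citet{gao2021} show that realizable learning is possible with $o(n)$ poisoned examples. Their proper learner uses a subsample that the adversary cannot see. A subsample of size $s$ contains a poisoned example with probability up to $\eta s$, so this approach gives error $\eta s+\widetilde O(d/s)$, which is $\widetilde O(\sqrt{d\eta})$ at best. \citet{chornomaz2025} show that $\widetilde\Theta(\sqrt{d\eta})$ is the optimal excess error of randomized learners in the agnostic case. \citet{blum2021} study attackers who may only insert correctly labeled examples, and \citet{balcan2022} study learners who certify their predictions.

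\medskip\noindent\textbf{Proper Learning.}
Without poisoning, \citet{bousquet2020} show that the cost of properness is governed by Helly-type parameters of the class. One of these is the projection number $\kappa$, which measures how large a majority must be before a single hypothesis can follow it. The proper learner of \citet{hanneke2022} projects a vote back into the class and pays for $\kappa$ twice. It pays once to make the fraction of poisoned voters smaller than $1/\kappa$, and again in Markov's inequality. We use the same projection step, remove the first payment, and show that the second is necessary in general.

\medskip\noindent\textbf{Stable and Private Prediction.}
Differential privacy limits the effect of poisoning \citep{ma2019}, and \citet{dwork2018} ask for privacy of a single prediction only. The algorithm closest to ours is due to \citet{dagan2020}. It draws a random subsample, keeps one hypothesis for each labeling of the subsample, and runs the exponential mechanism \citep{mcsherry2007} on these hypotheses. The event that a changed example lands in the subsample contributes an additive term to its stability. We instead draw the subsample and the labeling \emph{jointly}, with a single normalizing constant, and represent each labeling by its best hypothesis. Our analysis also grades the version space by the number of allowed mistakes, as do the certified learners of \citet{balcan2022} and the noisy closure operator of \citet{raman2025}.

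\section{Preliminaries}

Let $\Xcal$ be an instance space and $\Hcal\subseteq\{0,1\}^{\Xcal}$ a nonempty hypothesis class. We write $[n]=\{1,\dots,n\}$. For an example $z=(x,y)\in\Xcal\times\{0,1\}$, let
\[
\Err(z):=\{h\in\Hcal: h(x)\neq y\}.
\]
For a sample $S=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)$, let $L_S(h)$ be the \emph{number} of examples of $S$ on which $h$ errs, and let $\Hcal(S;j):=\{h\in\Hcal:L_S(h)\le j\}$. For $\Fcal\subseteq\Hcal$ and $T\subseteq[n]$, let $N(\Fcal,T)$ be the number of distinct vectors $(h(x_i))_{i\in T}$ with $h\in\Fcal$. In particular, $N(\emptyset,T)=0$, and $N(\Fcal,\emptyset)=1$ when $\Fcal\ne\emptyset$.

For a distribution $D$ over examples, let $\OPT(D):=\inf_{h\in\Hcal}\Pr_{(x,y)\sim D}[h(x)\ne y]$. We call $D$ \emph{realizable} if $\OPT(D)=0$. Our rates are stated in terms of
\[
\Delta(d,\eta):=d\eta\,\ln\Bigl(e+\frac{1}{d\eta}\Bigr).
\]
We need two classical facts about the VC dimension.

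\begin{lemma}[\citealp{sauer1972,haussler1994}]\label{lem:vc}
If $\Fcal$ has VC dimension at most $d$, then for every sample and every set $T$ of its indices,
\[
\text{(a)}\ \ N(\Fcal,T)\le\sum_{j=0}^d\binom{|T|}{j},
\qquad
\text{(b)}\ \ \sum_{i\in T}\bigl(N(\Fcal,T)-N(\Fcal,T\setminus\{i\})\bigr)\le d\,N(\Fcal,T).
\]
\end{lemma}

The $i$-th term in (b) counts the pairs of vectors that differ only in coordinate $i$. Thus (b) says that the one-inclusion graph has at most $d$ times as many edges as vertices.

\subsection{Learning under Targeted Poisoning}

\begin{definition}[Proper Learner]
A \emph{proper learner} $\Acal$ maps each sample $S$ to a finitely supported distribution $\pi_S$ over $\Hcal$, from which it draws its output. It is \emph{deterministic} if every $\pi_S$ is a point mass.
\end{definition}

Let $B_\eta(S)$ be the set of samples of the same length $n$ as $S$ that differ from $S$ in at most $\eta n$ positions. The replaced examples are arbitrary and need not be consistent with any hypothesis.

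\begin{definition}[Adversarial Risk \citep{gao2021,hanneke2022}]\label{def:risk}
The \emph{adversarial risk} of $\Acal$ is
\[
\Risk_n(\Acal,D,\eta):=\E_{S\sim D^n,\;z\sim D}\Bigl[\,\sup_{S'\in B_\eta(S)}\pi_{S'}(\Err(z))\Bigr].
\]
We write $\erand_n(\Hcal,\eta)$ for the infimum over proper learners of the supremum of this risk over realizable $D$. We write $\edet_n(\Hcal,\eta)$ when the infimum is over deterministic proper learners.
\end{definition}

As in \citet{hanneke2022}, the learner may depend on $\eta$, and upper bounds assume $n\ge1/\eta$, so that the adversary can replace at least one example.

\begin{remark}
We make the usual assumption that the set of labelings that $\Hcal$ induces on a tuple of points is a measurable function of the tuple. This holds for halfspaces and whenever $\Xcal$ is countable. Our upper bounds dominate the supremum in Definition~\ref{def:risk} by a measurable function, so the expectation may be read as an outer expectation.
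\end{remark}

\section{Optimal Rates for Proper Learning}

\subsection{Randomized Proper Learners}\label{sec:rand}

Our main result applies to every VC class and every distribution.

\begin{theorem}[Proper Learning of VC Classes]\label{thm:main}
Let $\Hcal$ have VC dimension at most $d$, where $d\ge1$. Let $\eta\in(0,1)$, $n\ge1/\eta$ and $\gamma\in(0,1]$. There is a proper learner $\Acal$ such that for every distribution $D$,
\[
\Risk_n(\Acal,D,\eta)\le(1+2\gamma)\OPT(D)+\frac{49\,\Delta(d,\eta)}{\gamma}.
\]
In particular, $\erand_n(\Hcal,\eta)\le49\,\Delta(d,\eta)$.
\end{theorem}

The learner has one parameter $q\in(0,1)$. For a sample $S$ of any length $m$, let $T\subseteq[m]$ contain each index independently with probability $q$, and write $P(T)=q^{|T|}(1-q)^{m-|T|}$. The \emph{cells} of $T$ are the classes of the partition of $\Hcal$ by the vector $(h(x_i))_{i\in T}$.

\begin{definition}[Weight and Share]
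For $\Fcal\subseteq\Hcal$, let $w_S(\Fcal):=\max_{h\in\Fcal}e^{-qL_S(h)}$, with $w_S(\emptyset):=0$. Define
\[
Z_S(\Fcal;T):=\sum_{\text{cells }C\text{ of }T}w_S(\Fcal\cap C),\qquad
Z_S(\Fcal):=\E_T\,Z_S(\Fcal;T),\qquad
\varphi_S(\Fcal):=\frac{Z_S(\Fcal)}{Z_S(\Hcal)}.
\]
We call $\varphi_S(\Fcal)$ the \emph{share} of $\Fcal$.
\end{definition}

The maximum exists because $L_S$ takes finitely many values. The share does not depend on the order of $S$. It is not a probability measure, since two disjoint sets that meet the same cell both receive weight from it.

\begin{algorithm}[tb]
\caption{Proper learner with parameter $q$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} Hypothesis class $\Hcal$ and sample $S$
\STATE For every $T$ and every cell $C$ of $T$, fix $h_C\in\arg\min_{h\in C}L_S(h)$
\STATE Draw a pair $(T,C)$ with probability $P(T)\,w_S(C)/Z_S(\Hcal)$
\STATE Output $h_C$
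\end{algorithmic}
\end{algorithm}

Let $\pi_S$ be the output distribution of Algorithm~\ref{alg:main}. If $h_C\in\Fcal$, then $w_S(C)=w_S(\Fcal\cap C)$. Summing over the pairs $(T,C)$ with $h_C\in\Fcal$ gives
\begin{equation}\label{eq:dom}
\pi_S(\Fcal)\le\varphi_S(\Fcal)\qquad\text{for every }\Fcal\subseteq\Hcal.
\end{equation}
It therefore suffices to study shares. We first show that no example can change a share by much.

\begin{lemma}[Stability of Shares]\label{lem:stable}
Let $S^+$ be obtained from $S$ by inserting one arbitrary example. Then for every $\Fcal\subseteq\Hcal$,
\[
e^{-2q}\varphi_S(\Fcal)\le\varphi_{S^+}(\Fcal)\le e^{2q}\varphi_S(\Fcal).
\]
\end{lemma}

\begin{proof}
We may assume that the new example comes last. Let $*$ be its index, and fix a set $T$ of old indices. Since $L_S\le L_{S^+}\le L_S+1$, we have $e^{-q}w_S\le w_{S^+}\le w_S$. Hence
\[
e^{-q}Z_S(\Fcal;T)\le Z_{S^+}(\Fcal;T)\le Z_S(\Fcal;T).
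\]
Adding $*$ to $T$ splits each set $\Fcal\cap C$ into at most two parts, and the larger of their weights equals the weight of $\Fcal\cap C$. Hence
\[
Z_{S^+}(\Fcal;T)\le Z_{S^+}(\Fcal;T\cup\{*\})\le2Z_{S^+}(\Fcal;T).
\]
The index $*$ is selected with probability $q$, independently of the others. Taking expectations gives
\[
e^{-q}Z_S(\Fcal)\le Z_{S^+}(\Fcal)\le(1+q)Z_S(\Fcal)\le e^qZ_S(\Fcal).
\]
Apply this to both $\Fcal$ and $\Hcal$, and divide.
\end{proof}

Next, we show that the hypotheses that err on a typical training example have a small share.

\begin{lemma}[Total Share of Mistakes]\label{lem:acc}
Let $\Hcal$ have VC dimension at most $d$. For every sample $S=(z_1,\dots,z_m)$,
\[
\sum_{i=1}^m\varphi_S(\Err(z_i))\le\min_{h\in\Hcal}L_S(h)+\frac dq\Bigl(2+\ln\Bigl(1+\frac{qm}{d}\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $G_i(T):=Z_S(\Hcal;T\cup\{i\})-Z_S(\Hcal;T\setminus\{i\})$. We claim that for all $i$ and $T$,
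\begin{equation}\label{eq:split}
Z_S(\Err(z_i);T)\le\sum_{\text{cells }C\text{ of }T}w_S(C)\,\mathbf 1\{h_C\in\Err(z_i)\}+G_i(T).
\end{equation}
For a cell $C$ of $T$, put
\[
g_C:=w_S(C\cap\Err(z_i))+w_S(C\setminus\Err(z_i))-w_S(C)\ge0.
\]
If $h_C$ errs on $z_i$, then $w_S(C\cap\Err(z_i))=w_S(C)$. Otherwise $w_S(C\setminus\Err(z_i))=w_S(C)$, and so $w_S(C\cap\Err(z_i))=g_C$. Moreover,
\[
\sum_Cg_C=Z_S(\Hcal;T\cup\{i\})-Z_S(\Hcal;T)\le G_i(T),
\]
because refining the cells cannot decrease $Z_S(\Hcal;\cdot)$. This proves \eqref{eq:split}. Now sum \eqref{eq:split} over $i$, take the expectation over $T$, and divide by $Z_S(\Hcal)$:
\begin{equation}\label{eq:two}
\sum_{i=1}^m\varphi_S(\Err(z_i))\le\E_{h\sim\pi_S}L_S(h)+\frac{1}{Z_S(\Hcal)}\sum_{i=1}^m\E_T\,G_i(T).
\end{equation}

We bound the second term first. For each cell $C$,
\[
w_S(C)=(1-e^{-q})\sum_{j\ge0}e^{-qj}\,\mathbf 1\{C\cap\Hcal(S;j)\ne\emptyset\}.
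\]
Summing over the cells gives
\[
Z_S(\Hcal;T)=(1-e^{-q})\sum_{j\ge0}e^{-qj}N(\Hcal(S;j),T).
\]
Each class $\Hcal(S;j)$ has VC dimension at most $d$ and does not depend on $T$. Applying Lemma~\ref{lem:vc}(b) to each of them yields $\sum_{i\in T}G_i(T)\le d\,Z_S(\Hcal;T)$. Since $G_i(T)$ is independent of the event $i\in T$,
\[
q\sum_{i=1}^m\E_T\,G_i(T)=\E_T\sum_{i\in T}G_i(T)\le d\,Z_S(\Hcal).
\]
So the second term of \eqref{eq:two} is at most $d/q$.

For the first term, let $L^\star:=\min_hL_S(h)$ and $a:=1+qm/d$. By Lemma~\ref{lem:vc}(a),
\[
\E_T\,N(\Hcal,T)\le\sum_{j=0}^d\binom mjq^j\le\sum_{j=0}^d\frac{(ad)^j}{j!}\le(ea)^d.
\]
Every $T$ has a cell of weight $e^{-qL^\star}$, so $Z_S(\Hcal)\ge e^{-qL^\star}$. Also, $w_S(C)\,e^{qL_S(h_C)}=1$ for every cell. Jensen's inequality now gives
\[
\exp\bigl(q\,\E_{h\sim\pi_S}L_S(h)\bigr)\le\E_{h\sim\pi_S}e^{qL_S(h)}=\frac{\E_T\,N(\Hcal,T)}{Z_S(\Hcal)}\le e^{qL^\star}(ea)^d.
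\]
Thus the first term of \eqref{eq:two} is at most $L^\star+\frac dq(1+\ln a)$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m:=n+1$, and let $\Acal$ be Algorithm~\ref{alg:main} with $q:=\gamma/(6\eta m)$. Note that $q<1$, because $\eta n\ge1$.

Fix $S$, a test example $z$ and $S'\in B_\eta(S)$. Let $S^+=(z_1,\dots,z_m)$ be $S$ with $z_m=z$ appended. One can pass from $S'$ to $S^+$ by at most $2\eta n+1\le3\eta m$ insertions and deletions. By \eqref{eq:dom} and Lemma~\ref{lem:stable},
\[
\pi_{S'}(\Err(z))\le\varphi_{S'}(\Err(z))\le e^{6q\eta m}\varphi_{S^+}(\Err(z_m))=e^\gamma\varphi_{S^+}(\Err(z_m)).
\]
The right side does not depend on $S'$. The examples of $S^+$ are i.i.d.\ and shares ignore their order, so
\[
\Risk_n(\Acal,D,\eta)\le\frac{e^\gamma}{m}\,\E\sum_{i=1}^m\varphi_{S^+}(\Err(z_i)).
\]
We have $\E\min_hL_{S^+}(h)\le m\OPT(D)$ and $qm=\gamma/(6\eta)$. Lemma~\ref{lem:acc} therefore gives
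\begin{align*}
\Risk_n(\Acal,D,\eta)
&\le e^\gamma\Bigl(\OPT(D)+\frac{6d\eta}{\gamma}\Bigl(2+\ln\Bigl(1+\frac{\gamma}{6d\eta}\Bigr)\Bigr)\Bigr)\\
&\le e^\gamma\Bigl(\OPT(D)+\frac{18\,\Delta(d,\eta)}{\gamma}\Bigr).
\end{align*}
To finish, use $e^\gamma\le1+2\gamma$ and $18e\le49$. The realizable bound is the case $\gamma=1$.
\end{proof}

Let $\Hcal^d_{\mathrm{lin}}$ be the class of halfspaces $x\mapsto\mathbf 1\{\langle w,x\rangle+b\ge0\}$ on $\mathbb R^d$, which has VC dimension $d+1$. \citet{hanneke2022} prove that, for a class of VC dimension $d\ge2$ and $n\ge1/\eta$, every randomized learner has adversarial risk $\Omega(\min\{1,d\eta\})$ on some realizable distribution. Combining their bound with Theorem~\ref{thm:main} determines the dependence on the dimension up to a logarithm.

\begin{corollary}[Halfspaces]\label{cor:half}
There is a universal constant $c>0$ such that for all $d\ge1$, $\eta\in(0,1)$ and $n\ge1/\eta$,
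\[
c\min\{1,d\eta\}\le\erand_n(\Hcal^d_{\mathrm{lin}},\eta)\le98\,d\eta\ln\Bigl(e+\frac1{d\eta}\Bigr).
\]
\end{corollary}

Theorem~\ref{thm:main} also interpolates between the realizable and agnostic cases. Write $\Delta=\Delta(d,\eta)$. Given $\tau\in(0,1]$, taking $\gamma=\min\{1,\sqrt{\Delta/\tau}\}$ gives the following.

\begin{corollary}[Agnostic Proper Learning]
Under the assumptions of Theorem~\ref{thm:main}, for every $\tau\in(0,1]$ there is a proper learner whose adversarial risk is at most $\OPT(D)+51(\sqrt{\tau\Delta}+\Delta)$ whenever $\OPT(D)\le\tau$.
\end{corollary}

At $\tau=1$, this recovers the $\widetilde O(\sqrt{d\eta})$ excess error of \citet{chornomaz2025}.

\subsection{The Cost of Properness}

Improper learners achieve $O(d\eta)$, so one may ask whether the logarithm in Theorem~\ref{thm:main} is an artifact of the analysis. The next theorem shows that no proper learner avoids it in general.

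\begin{theorem}[Lower Bound for Randomized Proper Learners]\label{thm:randlb}
There is a universal constant $c>0$ with the following property. For every $d\ge1$ and $\eta\in(0,1)$, there is a finite class $\Hcal$ of VC dimension $d$ such that $\erand_n(\Hcal,\eta)\ge c\min\{1,\Delta(d,\eta)\}$ for every $n\ge1$.
\end{theorem}

The adversary can erase every trace of a point whose probability is about $\eta$. As a result, a robust learner yields an ordinary learner that uses only $O(1/\eta)$ examples, however large $n$ is. The logarithm then comes from the coupon-collector obstruction to proper learning \citep[see][]{bousquet2020}. The proof is in Appendix~\ref{app:randlb}.

Together, Theorems~\ref{thm:main} and~\ref{thm:randlb} show that for $n\ge1/\eta$, the supremum of $\erand_n(\Hcal,\eta)$ over classes of VC dimension $d$ is $\Theta(\min\{1,\Delta(d,\eta)\})$.

\subsection{Deterministic Proper Learners}

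A deterministic learner keeps no secrets from the adversary. To remove the randomness from Algorithm~\ref{alg:main}, we replace $\pi_S$ by one hypothesis that follows all of its large majorities.

\begin{definition}[Projection Number \citep{bousquet2020}]
The \emph{projection number} of $\Hcal$ is the least integer $\kappa\ge2$ with the following property. For every finitely supported distribution $\pi$ over $\Hcal$, there is a $g\in\Hcal$ such that $\pi(\{h:h(x)=g(x)\})\ge1/\kappa$ for all $x\in\Xcal$. If there is no such integer, the projection number is infinite.
\end{definition}

\citet{bousquet2020} state this definition for finite multisets of hypotheses. The two versions agree by rational approximation of $\pi$.

\begin{theorem}[Deterministic Proper Learning]\label{thm:det}
Let $\Hcal$ have VC dimension at most $d$ and projection number at most $\kappa$. For all $\eta\in(0,1)$ and $n\ge1/\eta$, we have $\edet_n(\Hcal,\eta)\le49\,\kappa\,\Delta(d,\eta)$.
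\end{theorem}

\begin{proof}
Let $\pi_S$ be the output distribution of the learner of Theorem~\ref{thm:main} with $\gamma=1$. On input $S$, output a hypothesis $g_S$ that the definition of the projection number provides for $\pi_S$. If $g_{S'}$ errs on $z$, then $\pi_{S'}(\Err(z))\ge1/\kappa$. Hence
\[
\sup_{S'\in B_\eta(S)}\mathbf 1\{g_{S'}\in\Err(z)\}\le\kappa\sup_{S'\in B_\eta(S)}\pi_{S'}(\Err(z)).
\]
Take expectations and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Deterministic Learning of Halfspaces]\label{cor:dethalf}
For all $d\ge1$, $\eta\in(0,1)$ and $n\ge1/\eta$,
\[
\edet_n(\Hcal^d_{\mathrm{lin}},\eta)\le98\,d(d+2)\,\eta\ln\Bigl(e+\frac1{d\eta}\Bigr).
\]
\end{corollary}

\begin{proof}
We recall why the projection number is at most $d+2$. View $\pi$ as a distribution over parameters $(w,b)\in\mathbb R^{d+1}$. By the centerpoint theorem \citep{matousek2002}, there is a parameter $g$ such that every closed halfspace of $\mathbb R^{d+1}$ containing $g$ has mass at least $1/(d+2)$. For each $x$, the parameters that label $x$ as $g$ does form an open or closed halfspace containing $g$. In both cases this set includes a closed halfspace containing $g$, so its mass is at least $1/(d+2)$. Now apply Theorem~\ref{thm:det} and $\Delta(d+1,\eta)\le2\Delta(d,\eta)$.
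\end{proof}

Our last result shows that $\kappa$ and $d$ must appear as a product in Theorem~\ref{thm:det}.

\begin{theorem}[Lower Bound for Deterministic Proper Learners]\label{thm:detlb}
For all integers $d,\kappa\ge2$, there is a finite class $\Hcal$ of VC dimension at most $d$ and projection number at most $\kappa$ such that
\[
\edet_n(\Hcal,\eta)\ge\frac{\kappa d\eta}{48}
\qquad\text{whenever } 0<\eta\le\frac1{\kappa^2d}\ \text{ and }\ n\ge\frac{8\ln|\Hcal|}{\eta^2}.
\]
\end{theorem}

The class is a union of about $\kappa/2$ subclasses. Committing to any one of them exposes mass $\Omega(d\eta)$ to attack, and different subclasses expose disjoint sets. Sperner's lemma gives a distribution near which the adversary can steer the learner into whichever subclass it likes, so these masses add up. Topological arguments of this kind have been used for lower bounds on replicability \citep{chase2023,dixon2023}. The proof is in Appendix~\ref{app:detlb}.

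On the same class, Theorem~\ref{thm:main} gives error $O(\Delta(d,\eta))$. So at $\eta=1/(\kappa^2d)$, hidden coins reduce the error of proper learning by a factor of $\Omega(\kappa/\log\kappa)$. For improper learners in the realizable case, they save at most a constant factor \citep{hanneke2022}.

\section{Discussion and Open Questions}

For worst-case VC classes, properness costs a logarithmic factor under targeted poisoning when the learner can hide its coins. When the learner is deterministic, it costs a factor of the projection number, up to that logarithm. Three questions remain.

\medskip\noindent\textbf{Deterministic Learning of Halfspaces.}
Up to logarithms, the deterministic rate for halfspaces lies between $d\eta$ and $d^2\eta$. By Theorem~\ref{thm:detlb}, a nearly linear bound cannot follow from the VC dimension and the projection number alone. Does such a bound hold for all realizable distributions?

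\medskip\noindent\textbf{The Logarithm for Specific Classes.}
Halfspaces can be learned properly at the optimal rate when there is no poisoning \citep{bousquet2020}. We do not know whether the logarithm can likewise be removed from Corollary~\ref{cor:half}, or from Theorem~\ref{thm:det}.

\medskip\noindent\textbf{Efficient Sampling.}
Our results are information-theoretic, and Algorithm~\ref{alg:main} samples from exponentially many pairs $(T,C)$. Can its guarantee be obtained with polynomially many calls to an empirical risk minimization oracle?

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2019)]{alon2019}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Balcan et~al.(2022)]{balcan2022}
M.-F. Balcan, A.~Blum, S.~Hanneke, and D.~Sharma. Robustly-reliable learners under poisoning attacks. In \emph{COLT}, 2022.

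\bibitem[Barreno et~al.(2006)]{barreno2006}
M.~Barreno, B.~Nelson, R.~Sears, A.~D. Joseph, and J.~D. Tygar. Can machine learning be secure? In \emph{ASIACCS}, 2006.

\bibitem[Blum et~al.(2021)]{blum2021}
A.~Blum, S.~Hanneke, J.~Qian, and H.~Shao. Robust learning under clean-label attack. In \emph{COLT}, 2021.

\bibitem[Bousquet et~al.(2020)]{bousquet2020}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Chase et~al.(2023)]{chase2023}
Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[Chornomaz et~al.(2025)]{chornomaz2025}
B.~Chornomaz, Y.~Koren, S.~Moran, and T.~Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv preprint, 2025.

\bibitem[Dagan and Feldman(2020)]{dagan2020}
Y.~Dagan and V.~Feldman. PAC learning with stable and private predictions. In \emph{COLT}, 2020.

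\bibitem[Dixon et~al.(2023)]{dixon2023}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[Dwork and Feldman(2018)]{dwork2018}
C.~Dwork and V.~Feldman. Privacy-preserving prediction. In \emph{COLT}, 2018.

\bibitem[Gao et~al.(2021)]{gao2021}
J.~Gao, A.~Karbasi, and M.~Mahmoody. Learning and certification under instance-targeted poisoning. In \emph{UAI}, 2021.

\bibitem[Hanneke et~al.(2022)]{hanneke2022}
S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran. On optimal learning under targeted data poisoning. In \emph{NeurIPS}, 2022. arXiv:2210.02713.

\bibitem[Haussler et~al.(1994)]{haussler1994}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[Levine and Feizi(2021)]{levine2021}
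A.~Levine and S.~Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In \emph{ICLR}, 2021.

\bibitem[Ma et~al.(2019)]{ma2019}
Y.~Ma, X.~Zhu, and J.~Hsu. Data poisoning against differentially-private learners: Attacks and defenses. In \emph{IJCAI}, 2019.

\bibitem[Mahloujifar et~al.(2019)]{mahloujifar2019}
S.~Mahloujifar, D.~I. Diochnos, and M.~Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In \emph{AAAI}, 2019.

\bibitem[Matou\v{s}ek(2002)]{matousek2002}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

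\bibitem[Raman and Raman(2025)]{raman2025}
A.~Raman and V.~Raman. Generation from noisy examples. In \emph{ICML}, 2025.

\bibitem[Sauer(1972)]{sauer1972}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Shafahi et~al.(2018)]{shafahi2018}
A.~Shafahi, W.~R. Huang, M.~Najibi, O.~Suciu, C.~Studer, T.~Dumitras, and T.~Goldstein. Poison frogs! Targeted clean-label poisoning attacks on neural networks. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:randlb}}\label{app:randlb}

\begin{proof}
Let $m:=\lceil4/\eta\rceil$, and let $K\ge2$ be the least integer with $dK\ln K\ge2m$. Let $\Xcal:=[d]\times\{0,\dots,K\}$, viewed as $d$ rows of $K+1$ points. Let $\Hcal$ consist of the functions that equal $1$ at exactly one point of each row. A set is shattered if and only if it has at most one point in each row, so the VC dimension is $d$.

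Fix a proper learner $\Acal$. Draw $h^\star$ uniformly from $\Hcal$. Then draw $t_0,\dots,t_m$ independently and uniformly from the $dK$ points where $h^\star$ is $0$. Let $D$ be the distribution of $(t_I,0)$ for a uniform index $I\in\{0,\dots,m\}$. This random distribution is always realizable, so it suffices to bound the expectation of $\Risk_n(\Acal,D,\eta)$ from below.

\emph{The attack.}
Generate $S\sim D^n$ from independent uniform indices $I_1,\dots,I_n$. Since $t_0,\dots,t_m$ are exchangeable, we may take the test example to be $(t_0,0)$. Replace each index that equals $0$ by a fresh uniform index in $[m]$, and let $S'$ be the resulting sample. The expected number of replacements is $n/(m+1)\le\eta n/4$. By Markov's inequality, there are at most $\eta n$ of them with probability at least $3/4$, and then $S'\in B_\eta(S)$. The indices of $S'$ are i.i.d.\ uniform on $[m]$ and independent of the set of replaced positions. Therefore, with $\hat h\sim\pi_{S'}$,
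\[
\E\,\Risk_n(\Acal,D,\eta)\ge\tfrac34\Pr[\hat h(t_0)=1].
\]
Given $t_1,\dots,t_m$, the hypothesis $\hat h$ is independent of $(h^\star,t_0)$.

\emph{Unseen points.}
Fix a row. Let $Y$ be the number of its $K$ negative points that do not occur among $t_1,\dots,t_m$. Since $1-u\ge e^{-2u}$ for $u\in[0,1/2]$,
\[
\E Y=K\Bigl(1-\frac1{dK}\Bigr)^m\ge Ke^{-2m/(dK)}\ge1.
\]
Two given negative points are both missed with probability $(1-\frac2{dK})^m\le(1-\frac1{dK})^{2m}$. Hence $\E Y^2\le\E Y+(\E Y)^2$, and $\Pr[Y\ge1]\ge(\E Y)^2/\E Y^2\ge1/2$.

Given $t_1,\dots,t_m$, the positive point of $h^\star$ in this row is uniform over the $Y+1$ unseen points of the row. So with probability at least $1/4$, the positive point of $\hat h$ in this row is a negative point of $h^\star$. Summing over the rows,
\[
\Pr[\hat h(t_0)=1]\ge d\cdot\frac14\cdot\frac1{dK}=\frac1{4K}.
\]
It follows that $\erand_n(\Hcal,\eta)\ge3/(16K)$.

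\emph{The size of $K$.}
Let $x:=1/(d\eta)$, so that $2m/d\le10x$. If $x\le e^2$, then $K$ is at most a universal constant. Otherwise, $K':=\lceil20x/\ln x\rceil$ satisfies $\ln K'\ge\frac12\ln x$, and hence $K'\ln K'\ge10x$. Thus $K\le K'=O(1/\Delta(d,\eta))$. In both cases, $1/K=\Omega(\min\{1,\Delta(d,\eta)\})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:detlb}}\label{app:detlb}

We first pass from samples to distributions, using the concentration attack of \citet{mahloujifar2019}. Let $\Xcal$ and $\Hcal$ be finite, and let $\Acal$ be a deterministic proper learner for samples of length $n$. For each distribution $Q$ over examples, fix a most likely output $\Acal[Q]\in\Hcal$ of $\Acal$ on a sample from $Q^n$. Call an example $z$ \emph{exposed} under $D$ if $\Acal[Q]$ errs on $z$ for some $Q$ at total variation distance $\TV(D,Q)\le\eta/4$.

\begin{lemma}\label{lem:exposed}
If $n\ge8\ln|\Hcal|/\eta^2$, then $\Risk_n(\Acal,D,\eta)\ge\frac12\Pr_{z\sim D}[z\text{ is exposed under }D]$.
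\end{lemma}

\begin{proof}
Fix an exposed example $z$ and a distribution $Q$ that witnesses this. Let $f(S)$ be the Hamming distance from $S$ to the set of samples on which $\Acal$ outputs $\Acal[Q]$. Changing one example changes $f$ by at most $1$. Let $\mu:=\E_{Q^n}f$. The bounded differences inequality \citep{mcdiarmid1989} gives
\[
\frac1{|\Hcal|}\le\Pr_{Q^n}[f=0]\le e^{-2\mu^2/n},
\]
so $\mu\le\sqrt{n\ln|\Hcal|/2}\le\eta n/4$. Samples from $D^n$ and $Q^n$ can be coupled to differ in at most $\eta n/4$ positions in expectation, so $\E_{D^n}f\le\eta n/2$. By Markov's inequality, $f(S)\le\eta n$ with probability at least $1/2$ over $S\sim D^n$. In that case, some sample in $B_\eta(S)$ makes $\Acal$ err on $z$. Averaging over $z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detlb}]
Let $k:=\lfloor\kappa/2\rfloor\ge\kappa/3$, and let $\Sigma$ be the simplex of probability vectors in $\mathbb R^k$. For $v\in\Sigma$ and $i\in[k]$, define
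\[
u_i(v):=1-\frac{v_i}{\max_jv_j}.
\]
Each $u_i$ is continuous with values in $[0,1]$. For every $v$, some $u_i(v)$ equals $0$. Also, $u_i(v)=1$ whenever $v_i=0$. Fix a finite triangulation of $\Sigma$ so fine that
\begin{equation}\label{eq:mesh}
\sum_{i=1}^k|u_i(v)-u_i(v')|\le\frac1{kd}
\end{equation}
for any two vertices $v,v'$ of one of its simplices. Let $\Gamma$ be the finite set of ordered tuples $(v^1,\dots,v^k)$ that list the vertices of a full-dimensional simplex of the triangulation. Set $M:=kd|\Gamma|+1$.

\emph{The class.}
The instance space has a dummy point $o$ and $k$ blocks. Block $i$ consists of a flag $a_i$ and the points $e_{i,c,s}$ for $c\in[d]$ and $s\in[M]$. We call $\{e_{i,c,s}:s\in[M]\}$ a column. For each $i\in[k]$ and $r\in\{0,\dots,M\}^d$, the class $\Hcal$ contains a hypothesis $h_{i,r}$, which we say has \emph{index} $i$. It equals $1$ exactly on $a_i$ and on the points $e_{i,c,s}$ with $s\ne r_c$. In particular, a hypothesis of index $i$ is $0$ on at most one point of each column of block $i$.

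A nonempty shattered set lies in one block, since some hypothesis is $1$ on all of it. If it contains the flag, then it contains no other point, since a hypothesis that is $0$ on the flag is $0$ on the whole block. If it contains two points of one column, then it contains no third point, since the labels $(0,0,1)$ are impossible. So the VC dimension is at most $\max\{2,d\}=d$.

For the projection number, let $\pi$ be a distribution over $\Hcal$, and choose an index $i$ of probability at least $1/k$. For each $c$, if some value $s\in[M]$ of the $c$-th parameter has conditional probability greater than $1/2$ given index $i$, set $r_c:=s$. Otherwise, set $r_c:=0$. At every point, a random hypothesis of index $i$ agrees with $h_{i,r}$ with conditional probability at least $1/2$. So the projection number is at most $2k\le\kappa$.

\emph{The distributions.}
Let $\alpha:=\eta/8$. For $R\in[M]^{k\times d}$ and $v\in\Sigma$, let $Q(R,v)$ be the distribution in which all labels are $0$ and
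\begin{itemize}
\item each of the $kd$ points $e_{i,c,R_{ic}}$ has mass $\alpha$,
\item each flag $a_i$ has mass $kd\alpha\,u_i(v)$, and
\item the point $o$ has the remaining mass.
\end{itemize}
The first two items have total mass at most $2k^2d\alpha\le1$, so this is well defined. It is realized by $h_{i,r}$, where $i$ satisfies $u_i(v)=0$ and $r$ is the $i$-th row of $R$. By \eqref{eq:mesh},
\begin{equation}\label{eq:tv}
\TV\bigl(Q(R,v),Q(R',v')\bigr)\le2\alpha=\eta/4
\end{equation}
whenever $R$ and $R'$ differ in at most one entry and $v,v'$ are vertices of a common simplex.

Fix a deterministic proper learner $\Acal$. We will find a distribution $Q(R,v)$ under which the exposed examples have mass at least $kd\alpha$. Lemma~\ref{lem:exposed} then gives risk at least $kd\eta/16\ge\kappa d\eta/48$, as required.

\emph{Reaching every index.}
For each $R$, color each vertex $v$ of the triangulation with the index of $\Acal[Q(R,v)]$. Suppose that for some $R$, a vertex $v$ with $v_i=0$ receives color $i$. Then $(a_i,0)$ is exposed under $Q(R,v)$ and has mass $kd\alpha$, so we are done.

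Otherwise, the coloring for every $R$ satisfies the boundary condition of Sperner's lemma. Hence, for every $R$, there is a tuple $(v^1,\dots,v^k)\in\Gamma$ such that $\Acal[Q(R,v^i)]$ has index $i$ for all $i\in[k]$. By the pigeonhole principle, one tuple works for all $R$ in a set $\mathcal R$ of size
\[
|\mathcal R|\ge M^{kd}/|\Gamma|>kd\,M^{kd-1}.
\]
Fix this tuple.

\emph{Exposing every column.}
Call $R\in\mathcal R$ \emph{safe at} $(i,c)$ if the example $(e_{i,c,R_{ic}},0)$ is not exposed under $Q(R,v^1)$. Suppose that distinct $R,R'\in\mathcal R$ differ only in entry $(i,c)$ and are both safe at $(i,c)$. By \eqref{eq:tv}, the distribution $Q(R,v^i)$ is within $\eta/4$ of both $Q(R,v^1)$ and $Q(R',v^1)$. So $\Acal[Q(R,v^i)]$ is $0$ on both $e_{i,c,R_{ic}}$ and $e_{i,c,R'_{ic}}$. This is impossible, because that hypothesis has index $i$.

Thus at most $M^{kd-1}$ members of $\mathcal R$ are safe at any given pair $(i,c)$. There are $kd$ pairs, so some $R\in\mathcal R$ is safe at none of them. Under $Q(R,v^1)$, all $kd$ examples $(e_{i,c,R_{ic}},0)$ are exposed, and their total mass is $kd\alpha$.
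\end{proof}

\end{document}
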